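# A SHORT CONVERGENCE PROOF FOR THE SEMI-LAGRANGIAN ORDERED UPWIND METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Sethian and Vladimirsky that the semi-Lagrangian Ordered Upwind Method (OUM) converges uniformly to the viscosity solution of a static Hamilton–Jacobi–Bellman equation. The induction that justifies Dijkstra's method shows that the OUM cannot cross a barrier, and barriers close to the solution are given by an explicit formula. No regularity of the numerical solution, compactness argument, or uniqueness theorem is needed. We assume a bounded domain in $R^n$ with continuous boundary, a continuous positive speed, a solution that attains its boundary data continuously, and simplicial meshes that follow the boundary and satisfy $h^2/h_{min}\to0$. If the domain, the speed, and the solution are Lipschitz, the same proof bounds the error by a multiple of $h/\sqrt{h_{min}}$.

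**Key words.** ordered upwind methods, Dijkstra's method, viscosity solution, barrier, inf-convolution

**AMS subject classifications.** 65N12, 65N15, 49L25

## 1. Introduction.

In this paper we revisit the numerical solution of the boundary value problem

$$
H(\nabla u,x)=1,\quad x\in\Omega\subset R^n,\qquad\qquad u(x)=q(x),\quad x\in\partial\Omega, \tag{1}
$$

with the min-time Hamiltonian

$$
H(p,x)=\max_{a\in S_1}\{(-p\cdot a)f(x,a)\}. \tag{2}
$$

Here $S_1$ is the unit sphere and $f(x,a)$ is the speed of motion from $x$ in the direction $a$.

The OUM of Sethian and Vladimirsky [12] computes an approximation $U$ in a single pass through a mesh. Their main result, Theorem 7.7 of [12], states that $U$ converges uniformly to the viscosity solution as the mesh is refined without degenerating. The difficulty is that the stencil of a mesh point depends on the history of the computation. The standard theory for a fixed monotone scheme [3] therefore does not apply directly.

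The proof in [12] first establishes four properties of $U$: the sufficiency of the "near front," a uniform upper bound (proved for convex $\Omega$), a relaxed monotonicity of the front, and a uniform Lipschitz estimate. It then extracts a limit by the Arzelà–Ascoli theorem, verifies the two viscosity inequalities, and appeals to uniqueness. Shum, Morris, and Khajepour [13] later obtained an $O(\sqrt h)$ error bound for convex domains and convex speed profiles. They take the near-front and monotonicity lemmas from [12], study the topology of the front to build a "directionally complete" stencil in the sense of Alton and Mitchell [1], and then double the variables. These two papers are the closest earlier work. Methods such as [1, 4, 11] solve a discretization fixed in advance, and so do not face this difficulty.

Our approach is to compare $U$ with a barrier $\phi$ while the algorithm runs. We do not examine the point about to be accepted. We examine *the unaccepted point at which $\phi$ is smallest*. Every mesh point with a smaller value of $\phi$ is already accepted, and this locates the front without any information about the regularity or the ordering of the values of $U$.

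Section 2 recalls this argument for Dijkstra's method, and section 3 states the problem and the algorithm. Section 4 contains the proof, which consists of two lemmas: one about the algorithm alone and one about the PDE alone. In section 5 we derive an error bound and credit the borrowed ingredients. The appendix verifies an elementary property of nonconvex domains.

## 2. Dijkstra's method as a prototype.

Consider a finite network with arc costs $c(z,y)>0$ and exit penalties $q$. Dijkstra's method [7] repeatedly accepts the node $\bar x$ with the smallest tentative value $V$ and sets $U(\bar x)=V(\bar x)$. Suppose that $\phi\ge q$ at the exits and that every other node $z$ has a neighbor $y$ with $c(z,y)+\phi(y)\le\phi(z)$.

Then $U\le\phi$, by induction on the order of acceptance. Indeed, let $z$ minimize $\phi$ among the unaccepted nodes. Its neighbor $y$ has $\phi(y)<\phi(z)$, so $y$ is accepted, and

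$$
U(\bar x)\le V(z)\le c(z,y)+U(y)\le c(z,y)+\phi(y)\le\phi(z)\le\phi(\bar x). \tag{3}
$$

We will reproduce (3) for the OUM, with the arc from $z$ to $y$ replaced by a short ray.

## 3. The continuous problem and the OUM.

### 3.1. Statement of problem.

Let $\Omega\subset R^n$, $n\ge2$, be bounded and open. We assume that it has a *continuous boundary*: near each boundary point, in suitable orthonormal coordinates, $\Omega$ is the region above the graph of a continuous function. All convex domains and all Lipschitz domains qualify. We use only the following consequence.

**(D)** *There is a smooth, compactly supported vector field $\nu$ on $R^n$ such that $x+s\nu(x)\in\Omega$ for all $x\in\overline\Omega$ and all sufficiently small $s>0$.*

For convex $\Omega$, fix $x_0\in\Omega$ and take $\nu(x)=x_0-x$ on $\overline\Omega$. The general case is in the appendix.

The function $q$ is continuous on $\partial\Omega$. The speed $f$ is continuous on $\overline\Omega\times S_1$, with $0<f_1\le f\le f_2$, and we put $\Upsilon=f_2/f_1$. Thus $H$ is continuous, positively homogeneous of degree one in $p$, and $H(p,x)\ge f_1\|p\|$.

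As in [5, 12], a *viscosity solution* of (1) is a function $u\in C(\overline\Omega)$, equal to $q$ on $\partial\Omega$, such that for every smooth $\psi$ and every $y\in\Omega$,

$$
\begin{aligned}
H(\nabla\psi(y),y)&\ge1\quad\text{if }u-\psi\text{ has a local minimum at }y,\\
H(\nabla\psi(y),y)&\le1\quad\text{if }u-\psi\text{ has a local maximum at }y.
\end{aligned} \tag{4}
$$

*Remark* 3.1 (A comment on the boundary data). Like Theorem 7.7 of [12], our theorem presupposes that such a solution exists. This is the usual compatibility requirement on $q$; see [4, 13]. It cannot be dropped: if the approximations on finer and finer triangulations of $\overline\Omega$ converge uniformly, their limit is continuous and equals $q$ on $\partial\Omega$.

### 3.2. The mesh.

Let $X$ be a finite face-to-face mesh of $n$-simplexes with union $\Omega_X$. Let $h$ be its longest edge, $h_{min}$ its smallest simplex height, and $\eta=h/h_{min}\geq 1$. A *facet* is a face of dimension $n-1$, that is, an edge when $n=2$.

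Mesh points in $\Omega$ are called *interior points*, and the others *boundary points*. We require that $X$ *follow the boundary*: every mesh point on $\partial\Omega_X$ is a boundary point, and every boundary point $w$ is within $h$ of $\partial\Omega$. We set $q(w)=q(\hat w)$, where $\hat w$ is a nearest point of $\partial\Omega$. For a triangulation of $\overline\Omega$, as in [12], we simply have $\hat w=w$.

The simplexes at an interior point $x$ cover the open ball of radius $h_{min}$ about $x$. A facet not containing $x$ can meet such a simplex only in the side opposite to $x$. Hence

**(M)** *an interior point is at distance at least $h_{min}$ from every facet that does not contain it.*

### 3.3. The algorithm.

We recall the method of [12, section 6]. A mesh point is *Accepted* once its value $U$ is final, *Considered* if it is not *Accepted* but has an *Accepted* neighbor, and *Far* otherwise. Values of $U$ are extended by linear interpolation.

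The front $AF$ consists of the facets whose vertices are all *Accepted* and have a common *Considered* neighbor. The near front $\mathrm{NF}(x)$ consists of the facets of $AF$ at distance at most $\Upsilon h$ from $x$. The update from a facet $e$ is

$$
V_e(x)=\min\left\{\frac{\tau}{f(x,a)}+U(x+\tau a)\ \Big|\ \tau>0,\ a\in S_1,\ x+\tau a\in e\right\}.
$$

1. Make the boundary points *Accepted*, with $U=q$.
2. Give each newly *Considered* point $x$ the tentative value $V(x)=\min_{e\in\mathrm{NF}(x)}V_e(x)$, where $\min\emptyset=+\infty$.
3. If no point is *Considered*, stop. Otherwise accept a *Considered* point $\bar x$ with the least $V$, set $U(\bar x)=V(\bar x)$, and update the labels and $AF$.
4. For each point $x$ that was already *Considered*, and each $e\in\mathrm{NF}(x)$ with vertex $\bar x$, replace $V(x)$ by $\min\{V(x),V_e(x)\}$. Return to 2.

Each component of the mesh contains a boundary point, so every mesh point is eventually *Accepted*. A facet can join $AF$ only at the moment its last vertex is *Accepted*. Therefore, whenever step 3 begins, every *Considered* point $x$ satisfies:

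**(A1)** $V(x)\le V_e(x)$ *for all* $e\in\mathrm{NF}(x)$;

**(A2)** *if $V(x)$ is finite, it equals $V_e(x)$ for some facet $e$ that has Accepted vertices and is at distance at most $\Upsilon h$ from $x$.*

## 4. Proof of convergence.

DEFINITION 4.1. *Let $\delta,\mu>0$. A function $\phi:R^n\to R$ is an* upper $(\delta,\mu)$-barrier *if for every $x\in\Omega$ there is a vector $p$ such that*

$$
H(p,x)>1+\delta,\qquad \phi(w)\le\phi(x)+p\cdot(w-x)+\mu\|w-x\|^2\quad\text{for all }w. \tag{5}
$$

*It is a* lower $(\delta,\mu)$-barrier *if for every $x\in\Omega$ there is a vector $p$ such that*

$$
H(p,x)<1-\delta,\qquad \phi(w)\ge\phi(x)+p\cdot(w-x)-\mu\|w-x\|^2\quad\text{for all }w. \tag{6}
$$

### 4.1. The numerical solution stays between barriers.

LEMMA 4.2 (Comparison). *Let $\phi_+$ be an upper and $\phi_-$ a lower $(\delta,\mu)$-barrier, and suppose that*

$$
\kappa:=\mu(4\Upsilon h)^2\le\frac{\delta h_{min}}{f_2}. \tag{7}
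$$

*If $\phi_-\le U\le\phi_+$ at the boundary points, then $\phi_-\le U\le\phi_+$ at all mesh points.*

*Proof.* Assume that the inequalities hold at all *Accepted* points, and let $\bar x$ be the next point to be accepted. Note that $\kappa$ bounds the quadratic terms in (5) and (6) whenever $\|w-x\|\le4\Upsilon h$.

(i) *Upper bound.* Let $z$ minimize $\phi_+$ among the mesh points not yet *Accepted*. Then

$$
\text{every mesh point }w\text{ with }\phi_+(w)<\phi_+(z)\text{ is }\textit{Accepted}. \tag{8}
$$

Take $p$ from (5) at $z$. A maximizer $a$ in (2) has $(-p\cdot a)f(z,a)=H(p,z)$, which exceeds $1+\delta$ and is at least $f_1\|p\|>0$. Hence

$$
-p\cdot a>\frac1{f(z,a)}+\frac{\delta}{f_2},\qquad\qquad -p\cdot a>\frac{\|p\|}{2\Upsilon}. \tag{9}
$$

These inequalities are strict. We may therefore move $a$ off finitely many hyperplanes, so that the segment

$$
\sigma=\{z+\tau a\mid 0<\tau\le3\Upsilon h\}
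$$

is parallel to no facet and misses all faces of lower dimension.

Suppose $\sigma$ meets a facet at $y=z+\tau a=\sum\zeta_iw_i$, where the $w_i$ are the vertices of the facet and the $\zeta_i$ are barycentric coordinates. Then $\tau\ge h_{min}$ by (M). Averaging (5) over the $w_i$ and using (7) and (9), we get

$$
\sum\zeta_i\phi_+(w_i)\le\phi_+(z)+\tau\,p\cdot a+\kappa<\phi_+(z)-\frac{\tau}{f(z,a)}. \tag{10}
$$

The first facet met by $\sigma$ has its vertices adjacent to $z$. By (10) and (8) one of them is *Accepted*, so $z$ is *Considered*.

Next, every mesh point $w$ within $h$ of the endpoint $z+3\Upsilon ha$ is *Accepted*, since (5), (9), and (7) give

$$
\phi_+(w)-\phi_+(z)\le3\Upsilon h\,p\cdot a+h\|p\|+\kappa<\Upsilon h\,p\cdot a+\kappa<0.
$$

Thus $\sigma$ either leaves $\Omega_X$ or ends in a simplex whose vertices are all *Accepted*. In both cases it meets a facet whose vertices are all *Accepted*. Let $e$ be the first such facet, met at $y=z+\tau a=\sum\zeta_iw_i$.

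The simplex traversed just before $y$ either has $z$ as a vertex or was entered through an earlier facet. So it has a vertex $z'$ that is not *Accepted*. This vertex is opposite to $e$; hence $z'$ is *Considered* and $e\in AF$. We now apply (A1).

- If $\tau\le\Upsilon h$, then $e\in\mathrm{NF}(z)$, and $V(z)\le\tau/f(z,a)+U(y)$.
- If $\tau>\Upsilon h$, we use $z'$. Since $\|y-z'\|\le h$, we have $e\in\mathrm{NF}(z')$, and $V(z')\le h/f_1+U(y)\le\tau/f(z,a)+U(y)$.

Since $\bar x$ has the least tentative value, the induction hypothesis and (10) yield

$$
U(\bar x)\le\frac{\tau}{f(z,a)}+U(y)\le\frac{\tau}{f(z,a)}+\sum\zeta_i\phi_+(w_i)\le\phi_+(z)\le\phi_+(\bar x).
$$

(ii) *Lower bound.* By (i), $U(\bar x)$ is finite. By (A2), $U(\bar x)=\tau/f(\bar x,a)+U(y)$, where now $y=\bar x+\tau a=\sum\zeta_iw_i$ lies on a facet whose vertices $w_i$ are *Accepted* and within $(\Upsilon+1)h$ of $\bar x$. Again $\tau\ge h_{min}$ by (M).

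Take $p$ from (6) at $\bar x$. Since $(-p\cdot a)f(\bar x,a)<1-\delta$, we have $1/f(\bar x,a)+p\cdot a\ge\delta/f_2$. The induction hypothesis, (6), and (7) give

$$
U(\bar x)\ge\frac{\tau}{f(\bar x,a)}+\sum\zeta_i\phi_-(w_i)\ge\phi_-(\bar x)+\tau\left(\frac1{f(\bar x,a)}+p\cdot a\right)-\kappa\ge\phi_-(\bar x).\qquad\square
$$

### 4.2. Barriers close to the viscosity solution.

We regularize $u$ by inf- and sup-convolution. The convolutions are evaluated at points shifted slightly into $\Omega$, so that the boundary needs no separate treatment.

LEMMA 4.3 (Existence of barriers). *Let $u$ be a viscosity solution of* (1)*, and let $M=\max|u|$. For every $\epsilon\in(0,1/3)$ there are $\mu>0$ and continuous upper and lower $(\epsilon,\mu)$-barriers $\phi_+$ and $\phi_-$ such that*

$$
\epsilon\le\pm(\phi_\pm-u)\le(5+6M)\epsilon\qquad\text{on }\overline\Omega. \tag{11}
$$

*Proof.* Let $T(x)=x+s\nu(x)$. By (D), $T(\overline\Omega)$ is a compact subset of $\Omega$ for small $s>0$. Choose $s\le1$, and then $\rho>0$, so small that $x\in\overline\Omega$ and $\|y-T(x)\|\le\rho$ imply

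$$
y\in\Omega,\qquad|u(y)-u(x)|\le\epsilon,\qquad|H(DT(x)^{\top}p,x)-H(p,y)|\le\epsilon H(p,y)\ \text{ for all }p. \tag{12}
$$

This is possible by uniform continuity. By homogeneity, the last condition need only be checked for $\|p\|=1$, where $H\ge f_1$. With $K=(1+2M)/\rho^2$, define continuous functions on $R^n$ by

$$
u_+(w)=\min_{y\in\overline\Omega}\{u(y)+K\|T(w)-y\|^2\},\qquad u_-(w)=\max_{y\in\overline\Omega}\{u(y)-K\|T(w)-y\|^2\}.
$$

Fix a sign and a point $x\in\overline\Omega$, and let $y$ attain the extremum for $u_\pm(x)$. Comparing with the competitor $T(x)$, we see that $u_\pm(x)$ lies between $u(y)$ and $u(T(x))$, and that

$$
K\|T(x)-y\|^2\le|u(T(x))-u(y)|\le2M. \tag{13}
$$

So (12) applies to both $y$ and $T(x)$. In particular, $y\in\Omega$ and $|u_\pm(x)-u(x)|\le\epsilon$.

Let $p_0=\pm2K(T(x)-y)$ and $p=DT(x)^{\top}p_0$. Applying (4) with $\psi=\mp K\|T(x)-\cdot\,\|^2$ gives $H(p_0,y)\ge1$ for $u_+$, and $H(p_0,y)\le1$ for $u_-$. By (12),

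$$
H(p,x)\ge1-\epsilon\ \text{ for }u_+,\qquad\qquad H(p,x)\le1+\epsilon\ \text{ for }u_-.
$$

The smooth function $w\mapsto u(y)\pm K\|T(w)-y\|^2$ lies above $u_+$ (respectively, below $u_-$), touches it at $x$, and has gradient $p$ there. Since $\nu$ has compact support, the Hessian of this function is bounded by $K\Lambda$, where $\Lambda$ depends only on $\Omega$ and $\nu$.

Finally, $(1+3\epsilon)(1-\epsilon)>1+\epsilon$ and $(1-3\epsilon)(1+\epsilon)<1-\epsilon$. Therefore

$$
\phi_\pm=(1\pm3\epsilon)u_\pm\pm(3+3M)\epsilon
$$

satisfy (5) and (6), respectively, with the vectors $(1\pm3\epsilon)p$, $\delta=\epsilon$, and $\mu=K\Lambda$. They satisfy (11) because $|(1\pm3\epsilon)u_\pm-u|\le(2+3M)\epsilon$ on $\overline\Omega$. $\square$

### 4.3. Convergence to the viscosity solution.

THEOREM 4.4. *Let $\Omega$, $f$, and $q$ be as in section* 3.1*, and let $u$ be a viscosity solution of* (1)*. Let $\{X_r\}$ be meshes that follow the boundary and satisfy $\eta_rh_r\to0$. Then the OUM solutions $U^r$ converge to $u$ uniformly:*

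$$
\sup_{\overline\Omega\cap\Omega_{X_r}}|U^r-u|\to0.
$$

*In particular, this holds if $h_r\to0$ and $\eta_r$ is bounded, which is Theorem* 7.7 *of* [12].

*Proof.* Fix $\epsilon\in(0,1/3)$ and take $\phi_\pm$ and $\mu$ from Lemma 4.3. For all large $r$, condition (7) holds with $\delta=\epsilon$, and by continuity

$$
|\phi_\pm(w)-\phi_\pm(x)|\le\epsilon\qquad\text{whenever }x\in\overline\Omega\text{ and }\|w-x\|\le h_r. \tag{14}
$$

At a boundary point $w$, (11) and (14) with $x=\hat w$ give $\phi_-(w)\le q(w)\le\phi_+(w)$. By Lemma 4.2, $\phi_-\le U^r\le\phi_+$ at all mesh points. For $x\in\overline\Omega\cap\Omega_{X_r}$, the value $U^r(x)$ is an average of values at mesh points within $h_r$ of $x$. Hence (11) and (14) give $|U^r(x)-u(x)|\le(6+6M)\epsilon$. $\square$

## 5. Additional comments.

Keeping track of the constants recovers the order of convergence found in [13], with no convexity assumption on the domain or the speed profile.

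COROLLARY 5.1. *In the setting of Theorem* 4.4*, suppose also that $\Omega$ is a Lipschitz domain and that $f$ and $u$ are Lipschitz-continuous. Then there is a constant $C$, independent of the mesh, such that $|U-u|\le C\sqrt{\eta h}$ on $\overline\Omega\cap\Omega_X$ whenever $\eta h$ is sufficiently small.*

*Proof.* By the appendix, $\nu$ can be chosen so that $\mathrm{dist}(T(x),\partial\Omega)\ge cs$ on $\overline\Omega$, with $c>0$. The two differences in (12) are $O(s+\rho)$ and $O(s+\rho)\|p\|$. So $s$ and $\rho$ can be taken to be fixed multiples of $\epsilon$.

Let $L>0$ be a Lipschitz constant of $u$. The first inequality in (13) gives $\|T(x)-y\|\le L/K$, so the choice $K=L/\rho$ suffices in Lemma 4.3. Then $\mu=O(1/\epsilon)$. On a fixed ball containing a neighborhood of $\overline\Omega$, each $\phi_\pm$ is a minimum or maximum of functions with gradients $O(K)$, so its Lipschitz constant there is also $O(1/\epsilon)$. Thus (7) and (14) hold when $\epsilon$ is a sufficiently large fixed multiple of $\sqrt{\eta h}$, and the proof of Theorem 4.4 gives the bound. $\square$

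*Remark* 5.2 (A comment on the ingredients). The chain (3) is the classical correctness argument for Dijkstra's method. Three geometric ideas in Lemma 4.2 come from [12]:

- the angle bound in (9), from section 3.4 there;
- following a ray until it reaches the front, from the proof of Theorem 7.7;
- falling back on the vertex $z'$, from the proof of Lemma 7.1.

Lemma 4.3 combines standard tools: inf- and sup-convolution [10], which here does the work of doubling the variables [6]; multiplication by a constant to make an inequality strict [9]; and an inward shift of the kind used for state constraints [14]. What we add is the choice of $z$ in (8) and the resulting comparison principle for the algorithm itself. It replaces the a priori estimates of [12] and the stencil construction of [13].

*Remark* 5.3 (A comment on scope). Like Theorem 7.7 of [12], our results concern the first-order semi-Lagrangian OUM with a continuous speed. We make no claim about the higher-order Eulerian or "relaxed update" variants described there.

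## Appendix.

We verify (D). Smooth inward fields on domains with continuous boundary are well known; see [2], and see [8] for the Lipschitz case. We include the short argument for completeness.

Each point of $\overline\Omega$ is the center of an open ball $B$ with the following property: for some unit vector $v$, we have $x+sv\in\Omega$ for all $x\in\overline\Omega\cap2B$ and all sufficiently small $s>0$. Here $2B$ is the concentric ball of twice the radius. At a boundary point, take for $v$ the upward direction of the local graph; at a point of $\Omega$, any $v$ will do.

Cover $\overline\Omega$ by finitely many such balls $B_1,\dots,B_m$, with vectors $v_i$. Choose smooth functions $\chi_i\ge0$, supported in $B_i$, whose sum is 1 on $\overline\Omega$, and set $\nu=\sum\chi_iv_i$.

Let $x\in\overline\Omega$ and let $s$ be small, independently of $x$. Travel from $x$ to $x+s\nu(x)$ by taking the nonzero steps $s\chi_i(x)v_i$ one at a time. By induction, the step along $v_i$ starts in $\overline\Omega$. It also starts within $s$ of $x\in B_i$, hence in $2B_i$. It therefore ends in $\Omega$, which proves (D).

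If the local graphs are Lipschitz, the balls can be chosen so that a step of length $t$ ends at distance at least $c't$ from $\partial\Omega$, for some $c'>0$. The longest step has length at least $s/m$. Taking it last gives $\mathrm{dist}(x+s\nu(x),\partial\Omega)\ge c's/m$.

## REFERENCES

[1] K. Alton and I. M. Mitchell, *An ordered upwind method with precomputed stencil and monotone node acceptance for solving static convex Hamilton–Jacobi equations*, J. Sci. Comput., 51 (2012), pp. 313–348.

[2] J. M. Ball and A. Zarnescu, *Partial regularity and smooth topology-preserving approximations of rough domains*, Calc. Var. Partial Differential Equations, 56 (2017); arXiv:1312.5156.

[3] G. Barles and P. E. Souganidis, *Convergence of approximation schemes for fully nonlinear second order equations*, Asymptotic Anal., 4 (1991), pp. 271–283.

[4] F. Bornemann and C. Rasch, *Finite-element discretization of static Hamilton–Jacobi equations based on a local variational principle*, Comput. Vis. Sci., 9 (2006), pp. 57–69.

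[5] M. G. Crandall, L. C. Evans, and P.-L. Lions, *Some properties of viscosity solutions of Hamilton–Jacobi equations*, Trans. Amer. Math. Soc., 282 (1984), pp. 487–502.

[6] M. G. Crandall and P.-L. Lions, *Two approximations of solutions of Hamilton–Jacobi equations*, Math. Comp., 43 (1984), pp. 1–19.

[7] E. W. Dijkstra, *A note on two problems in connexion with graphs*, Numer. Math., 1 (1959), pp. 269–271.

[8] S. Hofmann, M. Mitrea, and M. Taylor, *Geometric and transformational properties of Lipschitz domains, Semmes–Kenig–Toro domains, and other classes of finite perimeter domains*, J. Geom. Anal., 17 (2007), pp. 593–647.

[9] H. Ishii, *A simple, direct proof of uniqueness for solutions of the Hamilton–Jacobi equations of eikonal type*, Proc. Amer. Math. Soc., 100 (1987), pp. 247–251.

[10] J.-M. Lasry and P.-L. Lions, *A remark on regularization in Hilbert spaces*, Israel J. Math., 55 (1986), pp. 257–266.

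[11] J.-M. Mirebeau and Y. Mouheb, *A narrow band method for non-causal discretizations of anisotropic eikonal equations, with adaptive width, sub- and super-solution construction, and quasi-linear complexity*, preprint, arXiv:2611.17947, 2026.

[12] J. A. Sethian and A. Vladimirsky, *Ordered upwind methods for static Hamilton–Jacobi equations: Theory and algorithms*, SIAM J. Numer. Anal., 41 (2003), pp. 325–363.

[13] A. Shum, K. Morris, and A. Khajepour, *Convergence rate for the ordered upwind method*, J. Sci. Comput., 68 (2016), pp. 889–913.

[14] H. M. Soner, *Optimal control with state-space constraint* I, SIAM J. Control Optim., 24 (1986), pp. 552–561.
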